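# Two Hubs Suffice: A Short Hardness Proof for Learning Tree Structured Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Observed equilibria carry information about which players interact. Garg and Jaakkola's main theorem says that it is NP-hard to decide whether given observations are equilibria, with a prescribed margin, of some tree structured potential game. We give a short proof by reduction from set splitting. It rests on two facts: a player's best response depends only on its context and its neighbors, and a tree contains no triangle. The parameters of the game never have to be identified, and each player needs only two actions. A small modification shows that the problem is hard even without contexts.

## 1 Introduction

Potential games [1] describe the incentives of many players by one function, whose local maxima are the pure Nash equilibria. When this function is a sum of terms on the nodes and edges of a graph, the game is also a graphical game [2], and one may try to infer the graph from observed play. Garg and Jaakkola [3] posed this task for trees in a max-margin setting. Their main theorem states that deciding whether the data can be fitted is NP-hard.

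The proof in [3], the only earlier one we know, follows the plan that Meshi et al. [4] used for globally optimal labels. It reduces from the bounded-degree spanning tree problem on a graph with $n$ vertices and edge set $E$, and gives each player $n+1$ actions. It first designs parameters under which the equilibrium constraints bound the degrees of the tree. The learner is free to choose other parameters, so a second stage invokes the identification procedure of Sontag et al. [5], adding $O((1+|E|)n^2)$ examples to enforce the intended values. This stage is delicate, because pairwise parameters enter the model only on the edges of a tree that is itself unknown.

We constrain the tree directly, which removes the need for identification. If a player has the same context in two examples but acts differently, then one of its neighbors must also act differently, whatever the parameters are. We use this to force an edge between two players, the *hubs*, and to force each hub to have a neighbor in every set of a given family. Adjacent vertices of a tree have no common neighbor, so the two neighborhoods split every set.

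Two ingredients have precedents. Holding a variable at a chosen value by a large bias term is a device from [4; 5]. Qiu et al. [6] prove that fitting a threshold dynamical system to observed transitions is NP-complete, both on general graphs and on trees. Their reduction for general graphs uses one observation per clause to make a distinguished vertex adjacent to a literal of that clause, and our examples for the sets play the same role. Their model has unweighted edges and allows observations that are not fixed points. Here the pairwise parameters are arbitrary reals and every observation must be an equilibrium.

## 2 Setting

Each player $i\in[n]$ has a finite action set $\mathcal Y_i$, and a profile $y$ lists one action per player. A context $x$ assigns a rational number $x_i(y_i)$ to every action of every player. A tree $T$ on the players and real parameters $\theta$ define the potential

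$$f(y;x,T,\theta)=\sum_{ij\in T}\theta_{ij}(y_i,y_j)+\sum_i\theta_i(y_i)+\sum_i x_i(y_i).$$

We say that $(T,\theta)$ *fits* a training set $S=\{(x^m,y^m)\}_{m=1}^M$ if

$$f(y^m;x^m,T,\theta)\;\ge\; f(y;x^m,T,\theta)+e(y,y^m)\tag{1}$$

for every $m$ and every profile $y$ that differs from $y^m$ in the action of one player. The loss $e$ is non-negative and vanishes exactly when its arguments agree. So that the computational problem is well defined, its values are rational and computable in polynomial time. Hamming loss and the scaled 0-1 loss are examples.

Condition (1) involves only differences of the potential. It therefore makes no difference whether parameters are taken up to model equivalence, as they are in [3].

Our reductions use one outside result, the NP-completeness of the following problem ([7]; [8, problem SP4]).

> **Set Splitting.** Given a finite set $V$ and a nonempty family $\mathcal F$ of subsets of $V$, is there a partition of $V$ into two parts such that every $A\in\mathcal F$ meets both?

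The next section states the results. Complete proofs follow in the Supplementary.

## 3 Hardness of Learning Tree Structured Potential Games

We begin with Theorem 1 of [3], which we prove with the added restriction to two actions.

**Theorem 1.** *For every loss $e$, deciding whether some pair $(T,\theta)$ fits a given training set is NP-hard, even when $\mathcal Y_i=\{0,1\}$ for all $i$.*

The reduction has a player for each element of $V$ and two hubs $a$ and $b$. Writing a binary profile as the set of players who choose $1$, the observed profiles are

$$\{a\},\qquad \{b\},\qquad A\cup\{a,b\}\quad(A\in\mathcal F).$$

The only role of the contexts is to keep the players in $V$ at their observed actions.

### 3.1 Removing the contexts

The voting experiments in [3] use potentials without a context term. The hardness argument there relies on contexts and so does not cover that model. In our reduction, a twin player can do the work of each context.

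**Theorem 2.** *Theorem 1 remains true when every context is identically zero.*

## Discussion

The fitting problem is in NP, since for a given tree (1) is a system of linear inequalities in $\theta$ of polynomial size. Both theorems therefore give NP-completeness.

The proof also locates the difficulty. Whenever an instance built for Theorem 1 can be fitted, it can be fitted by a tree with just two internal vertices and with integer parameters between $-2$ and $2$. The only hard choice is the hub to which each leaf is attached. The hubs may have large degree, so the argument does not address learning under a fixed degree bound.

## References

[1] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14:124–143, 1996.

[2] M. Kearns, M. L. Littman, and S. Singh. Graphical models for game theory. In *UAI*, 2001.

[3] V. K. Garg and T. Jaakkola. Learning tree structured potential games. In *NIPS*, 2016.

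[4] O. Meshi, E. Eban, G. Elidan, and A. Globerson. Learning max-margin tree predictors. In *UAI*, 2013. arXiv:1309.6847.

[5] D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

[6] Z. Qiu, A. Adiga, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns, and A. Vullikanti. Learning the topology and behavior of discrete dynamical systems. In *AAAI*, 2024. arXiv:2402.11686.

[7] L. Lovász. Coverings and colorings of hypergraphs. In *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pages 3–12, 1973.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

## Supplementary

**Theorem 1.** *For every loss $e$, deciding whether some pair $(T,\theta)$ fits a given training set is NP-hard, even when $\mathcal Y_i=\{0,1\}$ for all $i$.*

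*Proof.* First let $e$ be Hamming loss. Define the *gain* of player $i$ at profile $y$ in context $x$ by

$$g_i=f(y_{-i},1;x,T,\theta)-f(y_{-i},0;x,T,\theta),$$

where $y_{-i}$ lists the other players' actions. Condition (1) says that in each example, $g_i\ge1$ if $i$ plays $1$, and $g_i\le-1$ if $i$ plays $0$. The gain depends only on $x_i$ and on the actions of the neighbors of $i$. Hence every fit has the following property.

> $(\ast)$ If a player has the same context but different actions in two examples, then one of its neighbors also has different actions in them.

Given a Set Splitting instance $(V,\mathcal F)$, take as players the elements of $V$ and two new players $a,b$. Identify a profile with the set of players who choose $1$, and take the $|\mathcal F|+2$ profiles

$$\{a\},\qquad \{b\},\qquad A\cup\{a,b\}\quad(A\in\mathcal F).$$

In example $m$, set $x^m_v(y^m_v)=3$ for each $v\in V$, and set all other context entries to $0$. In particular, $a$ and $b$ always have zero context. The construction takes polynomial time.

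*A fit gives a splitting.* Applying $(\ast)$ to player $a$ and the examples $\{b\}$ and $\{a\}$ shows that $ab\in T$. Applying it to player $a$ and the examples $\{b\}$ and $A\cup\{a,b\}$ shows that $a$ has a neighbor in $A$. By symmetry, $b$ has a neighbor in $A$, and that neighbor is not adjacent to $a$ because $T$ has no triangle. So every $A\in\mathcal F$ contains both a neighbor and a non-neighbor of $a$, which gives a splitting.

*A splitting gives a fit.* Let $V_a,V_b$ be the two parts. Form a tree by joining $a$ to $b$, every element of $V_a$ to $a$, and every element of $V_b$ to $b$. On this tree take the potential

$$f=y_a+y_b-2y_ay_b+2\sum_{v\in V_a}y_ay_v+2\sum_{v\in V_b}y_by_v+\sum_i x_i(y_i).\tag{2}$$

A player $v\in V$ who deviates loses $3$ from its context and recovers at most $2$ on its only edge, so its constraints hold. The gain of $a$ is

$$g_a=1-2y_b+2\sum_{v\in V_a}y_v.$$

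This equals $1$ at $\{a\}$, equals $-1$ at $\{b\}$, and equals $2|A\cap V_a|-1\ge1$ at $A\cup\{a,b\}$, as required. The case of $b$ is symmetric.

*Other losses.* Let $e^m_i$ be the loss when player $i$ deviates in example $m$, and add $e^m_i-1$ to the context entry $x^m_i(y^m_i)$. In the constraint for $(m,i)$, this offsets the change of margin from $1$ to $e^m_i$. In every other constraint, the entry cancels or does not appear. The new instance with loss $e$ thus has exactly the same fits as the old one with Hamming loss. $\square$

The last step also works for $e\equiv0$, the form of the problem used in the proof in [3].

**Theorem 2.** *Theorem 1 remains true when every context is identically zero.*

*Proof.* With zero contexts, $f$ is linear in $\theta$. The finitely many margins in (1) are positive, so by rescaling $\theta$ we may assume that they all equal $1$.

We may also assume that $\mathcal F$ contains $V$ and every set $V\setminus\{v\}$. To arrange this, first replace the instance by the disjoint union of two copies of itself, which preserves the answer. Any splitting now has at least two elements in each part, so adding these sets preserves the answer too.

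Give each $v\in V$ a twin $v'$, and write $A'=\{v':v\in A\}$. The players are $V\cup V'\cup\{a,b\}$, all contexts are zero, and the profiles are

$$\{a\},\qquad\{b\},\qquad A\cup A'\cup\{a,b\}\quad(A\in\mathcal F).$$

*A fit gives a splitting.* As before, $(\ast)$ shows that $ab\in T$ and that each of $a,b$ has a neighbor in every $A\cup A'$. The profiles for $V$ and $V\setminus\{v\}$ differ exactly at $v$ and $v'$, so $(\ast)$ also gives $vv'\in T$. If both $a$ and $b$ had a neighbor in $\{v,v'\}$, then $T$ would contain a cycle of length three or four. Hence the set of $v$ for which $a$ has a neighbor in $\{v,v'\}$, together with its complement in $V$, is a splitting.

*A splitting gives a fit.* Add the edges $vv'$ to the tree used for (2), and replace the context term in (2) by $3\sum_{v\in V}\mathbb I(y_v=y_{v'})$. Twins agree in every example, so a deviation by $v$ or $v'$ costs $3$ on their common edge. Player $v$ recovers at most $2$ on its other edge, and $v'$ has no other edge. The gains of $a$ and $b$ are unchanged, so all constraints hold. $\square$
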